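# A Lower Bound for All Node-Selection Rules in the Preflow-Push Algorithm with Current Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preflow-push algorithm of Goldberg and Tarjan leaves two choices open: the node to process and the edge to push along. Tunçel proved that processing a node of largest label gives $O(n^2\sqrt m)$ nonsaturating pushes however the edges are chosen. We ask whether another node-selection rule has a better guarantee of this kind, and show that on sparse networks none has, up to a constant factor. We construct networks with $n$ nodes, at most $2n$ edges, and suitably ordered edge lists, on which the current-edge implementation makes $\Omega(n^{5/2})$ nonsaturating pushes for *every* sequence of node choices. The result concerns the basic algorithm, without partial pushes or global relabeling. The capacities have $O(n^{3/2}\log n)$ bits, and polynomially bounded capacities cannot give such a bound.

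**Key Words.** Maximum flow, Preflow-push algorithm, Selection rules, Lower bounds.

## 1. Introduction

The number of pushes made by the maximum-flow algorithm of Goldberg and Tarjan [GT] depends on the order in which the active nodes are processed. An arbitrary order gives $O(n^2m)$ pushes, and the first-in first-out order gives $O(n^3)$. Cheriyan and Maheshwari [CM] obtained $O(n^2\sqrt m)$ for the *largest-label* rule with current edges. Tunçel [T] showed that this bound holds for every choice of edges, and Cheriyan and Mehlhorn [CMe] later gave a potential-function proof.

Tunçel's theorem makes the bound a property of the node-selection rule alone. It is then natural to ask whether some other node-selection rule has a better bound of the same kind. The lower bounds known to us do not decide this. Worst-case networks for several rules, including the largest-label rule, are given in [CM], but each is designed for a particular rule. A general rule can hold excesses back in order to merge them, or send one excess ahead in order to raise labels cheaply.

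We construct sparse networks on which no such strategy helps. When the edges are scanned in the given order, every sequence of node choices makes $\Omega(n^{5/2})$ nonsaturating pushes. Since all sequences are covered, the rule may be randomized, may inspect the whole network, and may use unlimited computation. Thus, for the current-edge implementation with $m=O(n)$, the largest-label rule is worst-case optimal up to a constant factor. The same holds when the initial labels are exact distances.

This is a limit on the basic algorithm and not on the maximum-flow problem. Sparse instances can be solved in $O(n^2\log n)$ time by adding dynamic trees [GT], or by the algorithm of Orlin and Gong [OG], which uses partial pushes and contraction. Almost-linear time is possible for polynomially bounded integer capacities [CKL]. Our result shows that node selection cannot replace such devices.

## 2. Preflow-Push Algorithm

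We use the notation of [T]. A network has $n$ nodes, $m$ edges, a source $s$, a sink $t$, and capacities $u$, which are zero on nonedges. For an antisymmetric preflow $f$, the excess of $v$ is $e_f(v)=\sum_w f(w,v)$, and the residual capacity of $(v,w)$ is $u_f(v,w)=u(v,w)-f(v,w)$.

The algorithm first saturates the edges leaving $s$. It sets the label $d(s)$ to $n$ and all other labels to $0$.

DEFINITION 2.1. A node $v\ne s,t$ is *active* if $e_f(v)>0$. A pair $(v,w)$ is *open* if $u_f(v,w)>0$, and *admissible* if it is open and $d(v)=d(w)+1$.

DEFINITION 2.2. In an *ordered network*, each node has a fixed list of the nodes joined to it by an edge in either direction. An active node $v$ is *processed* as follows.

(i) If some pair $(v,w)$ is admissible, take the first such $w$ in the list and *push* $\min\{e_f(v),u_f(v,w)\}$ from $v$ to $w$. The push is *nonsaturating* if $(v,w)$ remains open.

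(ii) Otherwise, *relabel* $v$ by setting $d(v):=1+\min\{d(w):(v,w)\text{ is open}\}$.

An *execution* processes active nodes, one step at a time and in any order, until none is left.

This is the current-edge implementation, because an edge that the current-edge pointer has passed stays inadmissible until its tail is relabeled [GT]. We need two known results, from [GT] and [T] respectively.

LEMMA 2.1. *For any choices of nodes and admissible edges, labels never decrease and stay below $2n$. There are $O(n^2)$ relabelings, $O(nm)$ saturating pushes, and $O(n^2m)$ pushes in all.*

LEMMA 2.2. *If an active node of largest label is always chosen, there are $O(n^2\sqrt m)$ nonsaturating pushes, for any choice of admissible edges.*

## 3. Worst-Case Networks

For each $k\ge2$ we build an ordered network $G_k$ of size $\Theta(k^2)$. Its main parts are a long path, called the *ladder*, and an *engine*.

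An execution passes through $k^2$ *periods*, and in each period the engine runs $k$ *rounds*. A round splits an excess into $k+1$ parts and sends them down disjoint paths of length $k$. The parts then meet at a bottleneck, which cannot be saturated until all of them have arrived. The small remainder left at the bottleneck starts the next round. Between periods, the ladder restores the relative labels of the engine.

The excess shrinks in every round, so every round needs smaller residual capacities. There are $k^3$ rounds and only $O(k^2)$ edges, so each round must compute these values for its successor. It does so by subtraction. The idea of making residual capacities follow a subtractive recurrence comes from the nonterminating examples for the augmenting-path method [FF], [Z].

DEFINITION 3.1. Let $x_k=y_k=1$ and $A_{k+1}=0$. For $j=k,k-1,\dots,1$, let
$$A_j=kx_j+y_j,\qquad z_j=A_j-A_{j+1},\qquad x_{j-1}=x_j+A_j,\qquad y_{j-1}=z_j+A_j .$$
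Put $Y=y_0$.

LEMMA 3.1. *We have $\min\{x_j,y_j\}>A_{j+1}\ge 0$ for $0\le j\le k$, and $z_j>0$ for $1\le j\le k$. Moreover, $x_0<Y\le(2k+2)^k$.*

PROOF. The first claim holds for $j=k$. If it holds for some $j\ge1$, then $z_j>kx_j\ge x_j>0$, and so $y_{j-1}>x_{j-1}>A_j$. Finally, $\max\{x_{j-1},y_{j-1}\}\le2A_j\le(2k+2)\max\{x_j,y_j\}$. □

We use infinite capacities for now and replace them in the proof of Theorem 4.1. A *link* is a pair of opposite edges of infinite capacity. Each ladder or engine node $v$ has a *height* $h(v)$, and adjacent nodes of these kinds have heights differing by one.

Put $P=k^2$ and $H=2P+2$. Let $N$ be the least even integer with $N\ge H+k+3$.

DEFINITION 3.2. The *ladder* is a path of links through nodes $r_1,\dots,r_N$, with $h(r_i)=i$. For $1\le\pi\le P$, there is an edge $(r_{2\pi+1},t)$ of capacity $(Y-1)Y^{\pi-1}$, called the *outlet* of period $\pi$.

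DEFINITION 3.3. The engine contains the following components.

(i) *Registers.* For $1\le j\le k+1$ and $0\le i\le k$, register $(j,i)$ is an infinite edge $(q_{j,i},p_{j,i})$ with no opposite edge. The heights are
$$h(p_{j,0})=H,\qquad h(p_{j,i})=H+k\ \ (i\ge1),\qquad h(q_{j,i})=h(p_{j,i})+1 .$$
The register *holds* the flow on this edge, which equals $u_f(p_{j,i},q_{j,i})$. Each $q_{j,0}$ is linked to $r_H$.

(ii) *Chutes.* For $0\le i\le k$, chute $i$ is a path of $k$ links from a node $T_i$ of height $H+k$ down to a node $B_i$ of height $H$.

(iii) *Tolls.* For $\nu=1,2$, there are a node $g_\nu$ of height $H+2$, a node $g'_\nu$ of height $H$, and nodes $\lambda_{\nu,\pi},\kappa_{\nu,\pi}$ of height $H+1$ for $1\le\pi\le P$. Each $\lambda_{\nu,\pi}$ is linked to $r_H$, and each $\kappa_{\nu,\pi}$ is linked to $g'_\nu$. There are also edges with capacities
$$u(g_1,\lambda_{1,\pi})=(y_0-x_0)Y^{\pi-1},\qquad u(g_1,\kappa_{1,\pi})=x_0Y^{\pi-1},$$
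$$u(g_2,\lambda_{2,\pi})=(x_0-A_1)Y^{\pi-1},\qquad u(g_2,\kappa_{2,\pi})=A_1Y^{\pi-1}.$$
These four edges and the outlet of period $\pi$ are the *edges of period* $\pi$.

The components are joined by paths that are traversed once per period.

DEFINITION 3.4. A *wire* from node $X$ at level $\alpha$ to node $Z$ at level $\beta$ is a path of links from $X$ to $Z$ through new inner nodes. The first two inner nodes have heights $\alpha-1$ and $\alpha$. From there the heights move monotonically, by unit steps, to $\beta-1$. Thus there are $2+|\beta-1-\alpha|$ inner nodes.

We write $X\Rightarrow Z$ when $\alpha=h(X)$ and $\beta=h(Z)$. A superscript $+$ on an end means that its level is its height plus 2.

The *loading wires* are
$$r_H\Rightarrow q_{1,0},\qquad p_{1,0}\Rightarrow g_1,\qquad g_1'\Rightarrow q_{1,1},$$
$$p_{1,i}\Rightarrow q_{1,i+1}\ \ (1\le i<k),\qquad p_{1,k}\Rightarrow g_2,\qquad g_2'\Rightarrow p_{1,0}.$$
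For $j=1,\dots,k$, the *wires of round* $j$ are:

(W1) $q_{j,i}\Rightarrow p_{j,i+1}$ for $0\le i<k$, and $q_{j,k}\Rightarrow p^+_{j,1}$;

(W2) $p^+_{j,i}\Rightarrow p^+_{j,i+1}$ for $1\le i<k$, and $p^+_{j,k}\Rightarrow T_0$, $\ B_0\Rightarrow q_{j+1,0}$, $\ p_{j+1,0}\Rightarrow p^+_{j,0}$;

(W3) $q_{j,i}\Rightarrow q_{j+1,i}$, $\ p_{j+1,i}\Rightarrow T_i$, and $B_i\Rightarrow p^+_{j,0}$, for $1\le i\le k$;

(W4) $p^+_{j,0}\Rightarrow p_{j+1,0}$, if $j<k$.

The *engine nodes* are the nodes introduced in Definitions 3.3 and 3.4. Their heights lie between $H-1$ and $N-1$. Let $w^*$ be the first inner node of $r_H\Rightarrow q_{1,0}$.

DEFINITION 3.5. Two additions complete the network.

(i) Each engine node $v\ne w^*$ receives an infinite *service edge* $(r_{h(v)+1},v)$, with no opposite edge. We call $r_{h(v)+1}$ the *server* of $v$.

(ii) Let $O$ be the set of ladder and engine nodes of odd height, other than $r_1$. For each $v\in O$, add a node $\hat v$, edges $(s,v)$ and $(v,\hat v)$ of capacity $Y^P$, and an infinite edge $(\hat v,r_1)$. Add also an edge $(r_1,t)$ of capacity $(|O|-1)Y^P$.

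DEFINITION 3.6. The list of a node $v$ begins with $\hat v$ and then the server of $v$. It continues as in the table, where a wire stands for its first inner node. Entries that do not exist or are not neighbors of $v$ are omitted. All remaining neighbors come last, in any order.

| Node | Next entries |
|---|---|
| $\hat v$ | $r_1$ |
| $r_1$ | $t,\ r_2$ |
| $r_i$, $i\ge2$ | $r_{i+1},\ w^*,\ t,\ r_{i-1}$ |
| inner node of a wire, or chute node other than $B_i$ | its successor on the wire or chute |
| $p_{j,i}$ | $q_{j,i}$, the wire leaving $p^+_{j,i}$, the wire leaving $p_{j,i}$ |
| $q_{j,i}$ | $p_{j,i}$, its outgoing wire in (W1), its outgoing wire in (W3), $r_H$ |
| $B_i$ | its outgoing wires, for rounds $1,\dots,k$ in order |
| $g_\nu$ | $\lambda_{\nu,P},\kappa_{\nu,P},\lambda_{\nu,P-1},\kappa_{\nu,P-1},\dots,\lambda_{\nu,1},\kappa_{\nu,1}$ |
| $\lambda_{\nu,\pi}$ | $r_H$ |
| $\kappa_{\nu,\pi}$ | $g'_\nu$ |
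| $g'_\nu$ | its outgoing wire |

Note that the pair from a node to its server is open only while the service edge carries flow.

LEMMA 3.2. *$G_k$ has $\Theta(k^2)$ nodes and edges.*

PROOF. The ladder, registers, chutes, and tolls have total size $\Theta(k^2)$. There are $O(k^2)$ wires. Two loading wires and the $k$ wires $q_{j,0}\Rightarrow p_{j,1}$ have length $O(k)$, and the others have bounded length. Definition 3.5 adds a bounded number of nodes and edges per node. □

## 4. Number of Pushes

We show that all executions on $G_k$ pass through the same sequence of states. In the part of the execution that we follow, every label other than $d(s)$ is at most $N<n$. Pairs entering $s$ therefore play no role.

DEFINITION 4.1. For odd $a$ with $1\le a\le N-1$, let
$$D_a(i)=\begin{cases}i-a+1,& i\ge a,\\ 1,& i<a,\ i\text{ odd},\\ 2,& i<a,\ i\text{ even}.\end{cases}$$
The execution is in *state* $S_a$ if the following hold.

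(i) The only active node is $r_N$, and its excess is $Y^{\min\{P,(a-1)/2\}}$.

(ii) $d(r_i)=D_a(i)$ for all $i$, and $d(v)=D_a(h(v)+1)-1$ for every engine node $v$.

(iii) The service edges and the registers $(j,i)$ with $j\le k$ carry no flow. The edges $(v,\hat v)$ are saturated.

(iv) The edges of period $\pi$ are saturated if $2\pi+1>a$, and carry no flow otherwise.

The states will occur in the order $S_{N-1},S_{N-3},\dots,S_1$. Period $\pi$ begins at $S_{2\pi+1}$, so the periods are numbered downward.

LEMMA 4.1. *Every execution reaches $S_{N-1}$.*

PROOF. Consider the steps before the first moment at which $r_1$ is active and $(r_1,t)$ is saturated. A node $v\in O$ can only be relabeled to 1 and then push its whole excess to $\hat v$. The node $r_1$ can only be relabeled to 1 and push to $t$. A node $\hat v$ pushes only to $r_1$, since $d(r_1)\le d(v)=1$ and $r_1$ heads its list.

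All excesses are multiples of $Y^P$, and only $(|O|-1)Y^P$ can pass to $t$ in this way. So the moment arrives, and $r_1$ is then the only active node, with excess $Y^P$. Ladder and engine nodes now have label 1 at odd heights and label 0 at even heights.

Next the excess moves up the ladder. A node $r_i$ with $i$ odd pushes it to $r_{i+1}$, which has label 0. A node $r_i$ with $i$ even has only neighbors of label 1. It is relabeled to 2 and, if $i<N$, pushes to $r_{i+1}$. The relabeling of $r_N$ produces $S_{N-1}$. □

Now fix a state $S_a$. A node is *raised* if its label is exactly 2 larger than in $S_a$. When $a<H$, we call $d(v)+a-1$ the *level* of $v$. In $S_a$, level then equals height on the whole engine and on $r_a,\dots,r_N$.

LEMMA 4.2. *Let $a<H$. Consider a wire from $X$ at level $\alpha$ to $Z$ at level $\beta$, whose inner nodes have no excess, no flow on their service edges, and the labels of $S_a$. Suppose that $X$ pushes an amount into the wire. Suppose also that, while this amount is inside, $X$ and $Z$ stay at levels $\alpha$ and $\beta$ and nothing else enters the wire. Then the amount travels undivided to $Z$. Each inner node is unchanged or raised, and the first and last inner nodes are raised.*

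PROOF. When the amount reaches an inner node, the predecessor is one level higher, and the successor is one level lower or higher. If it is lower, the amount is pushed to it. Otherwise the node is relabeled by 2, and it then pushes to the successor, which precedes the predecessor in its list. The second case applies to the first and last inner nodes. □

We call such a wire *used*. Its ends cannot push into it while they remain at levels $\alpha$ and $\beta$.

LEMMA 4.3. *Let $a=2\pi+1$ with $1\le\pi\le P$. From $S_a$, every execution makes more than $k^3$ nonsaturating pushes and reaches a moment at which:*

(a) *$r_a$ is the only active node, and its excess is $Y^{\pi-1}$;*

(b) *the ladder labels are unchanged, every engine node is unchanged or raised, and $w^*$ is raised;*

(c) *conditions* (iii) *and* (iv) *of $S_{a-2}$ hold.*

PROOF. Measure flow in units of $Y^{\pi-1}$, so that the initial excess is $Y$ and the outlet of period $\pi$ has capacity $Y-1$. We follow the execution up to the first moment $\tau$ at which $r_a$ is active and this outlet is saturated. Wires are traversed as in Lemma 4.2.

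*The ladder.* Before $\tau$, the node $r_a$ pushes only to $t$. Each $r_i$ with $i>a$ pushes only to $r_{i-1}$, except that $r_H$ prefers $w^*$ until $w^*$ is raised. Hence no ladder label changes and no service edge is used.

The initial excess descends to $r_H$, enters the first loading wire, and raises $w^*$. Any excess that later returns to $r_H$ can only descend to the outlet. We call an excess *discarded* once it can only follow this route. Discarded excess may be delayed arbitrarily. In the engine, it will lie only at nodes that undiscarded excess does not visit again in this period.

*Loading.* The amount $y_0$ reaches $q_{1,0}$ and crosses register $(1,0)$. An unraised node $p_{j,i}$ lies below $q_{j,i}$ and below the first inner node of the wire leaving $p^+_{j,i}$. It therefore sends its excess into the wire leaving $p_{j,i}$, if that wire is unused. So the amount goes on to $g_1$.

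The edges of periods $P,\dots,\pi+1$ are saturated. Thus $g_1$ saturates its two edges of period $\pi$, discarding $y_0-x_0$ through $\lambda_{1,\pi}$ and sending $x_0$ on to $g_1'$. The amount $x_0$ crosses registers $(1,1),\dots,(1,k)$ in turn. The second toll discards $x_0-A_1$ in the same way, and $A_1$ reaches $p_{1,0}$.

This establishes the following condition for $j=1$.

> $(R_j)$ The only undiscarded excess is $A_j$, at $p_{j,0}$. Register $(j,0)$ holds $y_{j-1}$, and registers $(j,1),\dots,(j,k)$ hold $x_{j-1}$ each. All other registers with first index at most $k$ hold zero. The used wires are the loading wires and those of rounds $1,\dots,j-1$. Apart from inner nodes of used wires, the only nodes whose labels have changed are the $p_{j',i}$ with $j'<j$, and these are raised.

Assume $(R_j)$. Round $j$ has three steps.

*Subtraction.* The excess visits $p_{j,0},\dots,p_{j,k}$ in turn, as follows. Suppose it has reached $p_{j,i}$. Exactly two wires attach to this node at level $h(p_{j,i})$. One was used when its register was filled, and the other has just delivered the excess. So every open pair from $p_{j,i}$ leads to a higher level, and $q_{j,i}$ is exactly one level higher. Hence $p_{j,i}$ is raised.

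It then pushes all of $A_j$ to $q_{j,i}$, because the register holds more than $A_j$ by Lemma 3.1. The pair $(q_{j,i},p_{j,i})$ is now inadmissible, so the excess leaves $q_{j,i}$ by its wire in (W1).

At the end of this step, register $(j,0)$ holds $y_{j-1}-A_j=z_j$. Each register $(j,i)$ with $i\ge1$ holds $x_{j-1}-A_j=x_j$. The excess is at the raised node $p_{j,1}$.

*Splitting.* For $i=1,\dots,k$, the node $p_{j,i}$ receives $(k-i+1)x_j+y_j$. It first pushes $x_j$ to $q_{j,i}$, emptying the register. We call this amount *part* $i$. It then sends the rest into the wire leaving $p^+_{j,i}$, which is next in its list. The amount $y_j$ that leaves $p_{j,k}$ in this way is *part* $0$.

The wires in (W1) are used, as are the wires of earlier rounds at each $B_i$. The nodes $p_{j+1,i}$ are unraised. The lists therefore force part $i\ge1$ along the route
$$q_{j,i}\Rightarrow q_{j+1,i}\to p_{j+1,i}\Rightarrow T_i\to\cdots\to B_i\Rightarrow p^+_{j,0},$$
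and part 0 along the route
$$p^+_{j,k}\Rightarrow T_0\to\cdots\to B_0\Rightarrow q_{j+1,0}\to p_{j+1,0}\Rightarrow p^+_{j,0}.$$
Extend the route of part 0 backward along (W2) to $p_{j,1}$. The $k+1$ routes then share only their last node. So the order of processing does not affect the routes, and no two parts can merge before $p_{j,0}$.

Each part makes $k$ nonsaturating pushes on its chute. The parts leave $y_j$ in register $(j+1,0)$ and $x_j$ in each register $(j+1,i)$ with $i\ge1$. For $j=k$ these amounts are added to the previous contents, which play no role.

*The bottleneck.* While register $(j,0)$ holds a positive amount, $p_{j,0}$ pushes only to $q_{j,0}$. This excess is discarded, because the first admissible entry in the list of $q_{j,0}$ is now $r_H$. If even one part has not reached $p_{j,0}$, the total of those that have is at most
$$A_j-\min\{x_j,y_j\}<A_j-A_{j+1}=z_j .$$
Hence the register is emptied only after all $k+1$ parts have completed their routes. Exactly $A_{j+1}$ then remains at $p_{j,0}$. If $j<k$, it follows (W4), and $(R_{j+1})$ holds. If $j=k$, it is zero.

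*The end of the period.* The execution cannot terminate before $\tau$, since only $Y-1$ of the $Y$ units can leave. All excesses above are integers in our units. At time $\tau$ one unit remains and $r_a$ is active, so $r_a$ holds all of it. In particular, the engine contains no excess, and all $k$ rounds are complete. This proves (a)–(c). The chutes have carried $k^2(k+1)$ nonsaturating pushes. □

LEMMA 4.4. *For odd $a$ with $3\le a\le N-1$, every execution in state $S_a$ reaches $S_{a-2}$.*

PROOF. If $a<H$, apply Lemma 4.3. If $a>H$, the excess simply descends the ladder to $r_a$. In both cases $r_a$ becomes the only active node, with the excess required in $S_{a-2}$. All outlets at nodes $r_i$ with $i\ge a$ are then saturated.

We claim that the excess visits $r_a,r_{a+1},\dots,r_N$ in order, and that the visit to $r_i$ raises $r_i$ and every unraised engine node of height $i-1$.

Suppose the excess has reached $r_i$, and put $\ell=D_a(i)$. Then $r_{i-1}$ has label $\ell+1$, and all engine nodes of height $i-2$ have label $\ell$. For $i>a$, this follows from the preceding visit. For $i=a$, it follows from $D_a(a-1)=2$. (If Lemma 4.3 was applied, there are no engine nodes of height $a-2$.) Also, $r_{i+1}$, if present, has label $\ell+1$, and engine nodes of height $i$ have label at least $\ell$.

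The admissible pairs from $r_i$ are exactly its service edges to unraised nodes. For $i=H$, note that Lemma 4.3 was applied, so $w^*$ is raised, and that the other engine nodes linked to $r_H$ have label at least $\ell+1$.

Let $r_i$ push along such a service edge to $v$, where $d(v)=\ell-1$. The pair $(v,r_i)$ opens, with residual capacity equal to the whole excess. Every engine neighbor of $v$ has height $i-2$ or $i$, and so has label at least $\ell$. If $v$ is linked to $r_H$, then $i=H+2$ and $d(r_H)=\ell$: either $r_H$ has been raised, or $a=H+1$ and both values are 2.

Therefore $v$ has no admissible pair and is relabeled to $\ell+1$. Its server is now the first admissible entry in its list. The whole excess returns to $r_i$, and the service edge again carries no flow.

When all these nodes have been raised, $r_i$ is relabeled to $\ell+2$. If $i<N$, it pushes to $r_{i+1}$. This proves the claim.

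The visits change the net flow only on ladder links. Moreover, $D_{a-2}(i)=D_a(i)+2$ for $i\ge a$, and $D_{a-2}(i)=D_a(i)$ for $i<a$. Hence the relabeling of $r_N$ produces $S_{a-2}$. □

THEOREM 4.1. *For every sufficiently large $n$, there is an ordered network with $n$ nodes, at most $2n$ edges, and integer capacities of $O(n^{3/2}\log n)$ bits, on which every execution makes $\Omega(n^{5/2})$ nonsaturating pushes.*

PROOF. By Lemmas 4.1 and 4.4, every execution on $G_k$ passes through $S_{2\pi+1}$ for $\pi=P,\dots,1$. By Lemma 4.3, it makes more than $Pk^3=k^5$ nonsaturating pushes.

Take the largest $k$ for which $G_k$ has at most $n$ nodes and at most $n$ edges. Lemma 3.2 gives $k=\Theta(\sqrt n)$. Bring the number of nodes up to $n$ by adding nodes whose only edge is a unit edge to $t$. These never become active.

A push moves at most $nY^P$, and Lemma 2.1 bounds the number of pushes independently of the capacities. So the infinite capacities can be replaced by an integer of size $n^{O(1)}Y^P$ that no edge flow ever reaches. Finally, $\log Y^P=O(k^3\log k)$ by Lemma 3.1. □

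Together with Lemmas 2.1 and 2.2, this answers our question for sparse networks.

COROLLARY 4.1. *Fix $C\ge2$. On ordered networks with $m\le Cn$, the least worst-case number of pushes attainable by a node-selection rule is $\Theta(n^{5/2})$. The largest-label rule attains this order of growth.*

Implementations often start with exact distances to the sink instead of zero labels [AMO].

COROLLARY 4.2. *Theorem 4.1 remains true, with at most $4n$ edges, if the initial label of each node other than $s$ is its distance to the sink in the residual graph.*

PROOF. Take the network of Theorem 4.1 on $n-1$ nodes and add a new sink $t'$. For each old node $v\ne s,t$, increase $u(s,v)$ by 1 and add a unit edge $(v,t')$. Make $t$ an ordinary node, with an edge to $t'$ whose capacity exceeds the total capacity leaving $s$. Put $t'$ at the head of all these lists.

Every node other than $s$ and $t'$ has initial label 1. The first step at each old node $v\ne s,t$ sends its extra unit to $t'$. The node $t$ keeps label 1 and pushes only to $t'$. Delete the pushes into $t'$ and subtract 1 from the labels of the old nodes. Up to state $S_1$, what remains is an execution on the original network. □

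The large capacities in Theorem 4.1 cannot be avoided. To show this, we adapt the excess-scaling argument of Ahuja and Orlin [AO]. Their algorithm limits the amount of a push, which Definition 2.2 does not allow, so we empty the receiving node first.

THEOREM 4.2. *On ordered networks with integer capacities at most $U$, where $U\ge2$, there is a node-selection rule that makes $O(nm+n^2\log U)$ pushes. In particular, networks with the size and push count of Theorem 4.1 need integer capacities of $\Omega(\sqrt n)$ bits.*

PROOF. Start with $\Delta=2^{\lceil\log_2U\rceil}$. Call an active node *heavy* if its excess exceeds $\Delta/2$, and halve $\Delta$ between iterations whenever no node is heavy. We maintain that all active nodes have excess at most $\Delta$. By integrality, none remains once $\Delta<1$.

An iteration takes a heavy node $v$ of least label. If $v$ has no admissible pair, it is relabeled. Otherwise let $(v,w)$ be its first admissible pair. If $w$ is active, process $w$ until it is emptied or relabeled. Then, unless $w$ was relabeled, process $v$, which pushes to $w$.

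At the start of the iteration, no node with label below $d(v)$ is heavy. So the pushes from $w$ leave at most $\Delta$ at any active node. The push from $v$ goes to an empty node or to $s$ or $t$. Thus the invariant is maintained.

Each iteration makes at most two nonsaturating pushes. It ends with a relabeling, a saturating push, or a push of more than $\Delta/2$. Lemma 2.1 bounds the first two kinds of iteration. An iteration of the third kind decreases
$$\Phi=\sum_{v\ne s,t}e_f(v)d(v)/\Delta$$
by at least $1/2$. We always have $0\le\Phi\le2n^2$. Pushes never increase $\Phi$, all relabelings together add at most $2n^2$, and each halving adds at most $2n^2$. Hence there are $O(n^2\log U)$ iterations of the third kind. □

The construction may be compared with the upper-bound proof in [T]. There, the largest-label rule ensures that simultaneously alive flow atoms have disjoint future courses, so only a few of those courses can be long. For $m=O(n)$, the extremal case has about $\sqrt n$ courses of length about $\sqrt n$. In $G_k$, the network itself imposes this case on every rule. The chutes keep the parts of one round apart, and the bottleneck prevents the next round from starting until those parts have left the chutes.

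## 5. Conclusion

On sparse networks, node selection alone cannot improve the order of the largest-label bound for the current-edge implementation. Tunçel [T] suggested that a better bound might come from a more careful choice of edges. Within the basic algorithm, such a choice is necessary: an implementation that makes $o(n^{5/2})$ pushes on all sparse networks cannot simply scan the edges in input order.

Our proof depends on the order of the lists, and it does not cover partial pushes or global relabeling. We also make no claim that the largest-label rule is optimal on dense networks. It would be interesting to know whether a superquadratic lower bound on sparse networks holds when the lists are randomly ordered, or when the algorithm chooses both the node and the edge.

## References

[AMO] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, Englewood Cliffs, NJ, 1993.

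[AO] R. K. Ahuja and J. B. Orlin, A Fast and Simple Algorithm for the Maximum Flow Problem, *Oper. Res.*, **37** (1989), 748–759.

[CKL] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, Maximum Flow and Minimum-Cost Flow in Almost-Linear Time, arXiv:2203.00671, 2022.

[CM] J. Cheriyan and S. N. Maheshwari, Analysis of Preflow Push Algorithms for Maximum Network Flow, *SIAM J. Comput.*, **18** (1989), 1057–1086.

[CMe] J. Cheriyan and K. Mehlhorn, An Analysis of the Highest-Level Selection Rule in the Preflow-Push Max-Flow Algorithm, *Inform. Process. Lett.*, **69** (1999), 239–242.

[FF] L. R. Ford, Jr., and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, Princeton, NJ, 1962.

[GT] A. V. Goldberg and R. E. Tarjan, A New Approach to the Maximum-Flow Problem, *J. Assoc. Comput. Mach.*, **35** (1988), 921–940.

[OG] J. B. Orlin and X.-Y. Gong, A Fast Max Flow Algorithm, arXiv:1910.04848, 2019.

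[T] L. Tunçel, On the Complexity of Preflow-Push Algorithms for Maximum-Flow Problems, *Algorithmica*, **11** (1994), 353–359.

[Z] U. Zwick, The Smallest Networks on Which the Ford–Fulkerson Maximum Flow Procedure May Fail to Terminate, *Theoret. Comput. Sci.*, **148** (1995), 165–170.
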